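\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vw}{\mathbf w}
\newcommand{\vs}{\mathbf s}
\newcommand{\vu}{\mathbf u}
\newcommand{\vr}{\mathbf r}
\newcommand{\op}[1]{\|#1\|_{[\omega]}}
\newcommand{\sq}[1]{[\![#1]\!]}

\begin{document}

\title{Dual Gradient Tracking with a Size-Independent Stepsize and Rate in Random Unbalanced Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
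\maketitle

\begin{abstract}
This paper shows that the distributed dual gradient tracking algorithm (DDGT) for resource allocation does not slow down as a typical sparse unbalanced network grows. The network is drawn from the directed configuration model, all in-degrees and out-degrees are at least two, the degrees have a bounded moment of some order greater than two, and each node weights its links equally. With probability tending to one, a stepsize independent of the number of nodes $n$ then works for all costs with a given strong convexity modulus, under Slater's condition. The time average of the squared per-node optimality residual is $O(1/k)$. For unconstrained smooth costs with condition number $\kappa$, the mean allocation error reaches relative accuracy $\epsilon$ in $O(\kappa\log(\kappa/\epsilon))$ rounds. No constant depends on $n$, although the imbalance of the network may grow polynomially in $n$. The $O(1/k)$ bound also holds for the push-pull gradient algorithm (PPG) with smooth non-convex objectives. The moment exponent two is sharp: for every smaller exponent, some degree sequence forces a polynomially small stepsize. The key step is to construct one weighting of the nodes under which the push and pull matrices both mix at a constant rate.
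\end{abstract}

\section{Introduction}
In a distributed resource allocation problem, $n$ nodes with private costs must share a fixed amount of resources by exchanging messages over a network. When the links are one-way, a node can normalize the weights of the messages that it receives, or of those that it sends, but it cannot in general make a single weight matrix doubly stochastic. The distributed dual gradient tracking algorithm (DDGT) of Zhang, You and Cai \cite{zyc} is designed for such \emph{unbalanced} networks. It averages prices with a row-stochastic matrix $A$ and transports unmet demand with a column-stochastic matrix $B$.

The main reason to distribute a computation is that $n$ is large. However, the stepsize allowed in \cite{zyc} is at most of order $n^{-1/2}$ on every network, and that paper evaluates the effect of $n$ only under conditions illustrated by undirected graphs. We ask whether DDGT really has to slow down on large, sparse, unbalanced networks.

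\subsection{Literature review}
DDGT uses the surplus idea of \cite{cai}. It is the push-pull gradient algorithm (PPG) of \cite{pu,xin} applied to the dual problem. The analyses in \cite{zyc,pu,xin} use one norm in which $A$ contracts and another in which $B$ contracts, and their bounds contain the constants needed to pass between the two. The sharper analyses in \cite{liang1,liang2} describe a directed network by a spectral gap and by its \emph{skewness}, the ratio of the largest entry of a Perron vector to the smallest. The resulting bounds deteriorate as the skewness grows.

Size-independent rates are known for doubly stochastic weights, on undirected expanders \cite{nor} and on specially designed directed graphs \cite{song}. In these cases the skewness is one, and a single Euclidean norm serves the whole analysis.

The standard model of a typical directed network with given degrees is the directed configuration model \cite{cooper}. For bounded degrees, the mixing time of its random walk is found in \cite{bcs}, the second eigenvalue is bounded in \cite{coste}, and it is shown in \cite{cq} that the skewness can be a power of $\log n$. Heavy-tailed degrees make it a power of $n$ \cite{ccpq}. These results concern one stochastic matrix at a time. In PPG the two matrices act in a feedback loop through the local gradients, and their eigenvalues do not control this loop.

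\subsection{Contributions}
We consider the directed configuration model with all in-degrees and out-degrees at least two, a bounded $(2+\delta)$-th degree moment, and equal local weights. This includes power-law degree sequences with exponent greater than three. The first three results below hold in this model with probability tending to one.
\begin{enumerate}
\item There is a \emph{diagonal} norm in which $A^t$ and $B^t$ both converge geometrically, with a rate and a prefactor independent of $n$ (Theorem~\ref{th:net}).
\item PPG admits a size-independent stepsize and an $O(1/k)$ rate for smooth non-convex objectives (Theorem~\ref{th:ppg}).
\item DDGT admits a size-independent stepsize for strongly convex costs. Its rate is $O(1/k)$ in general, and linear for smooth unconstrained costs (Theorems~\ref{th:conv} and~\ref{th:lin}). The costs may be chosen after the network has been drawn.
\item If only a moment of order $p<2$ is bounded, the stepsize may have to vanish polynomially in $n$ (Theorem~\ref{th:sharp}).
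\end{enumerate}
To our knowledge, these are the first size-independent guarantees for either algorithm on sparse networks of unbounded skewness.

The difficulty is that such networks contain strong amplifiers. A node with many out-neighbors copies its price many times, and a node with many in-neighbors collects much surplus. A bounded-degree region can have the same effect over several steps. We show that the amplifiers rarely feed one another, by summing over all walks that alternate between pushing and pulling. The norm is built from this sum.

Several tools are borrowed. Diagonal scaling comes from robust control \cite{doyle}. The series that defines the norm is a form of Rubio de Francia's iteration \cite{rubio}, and it is combined with interpolation between weighted norms \cite{sw}. The splitting of paths in tree-like sets follows Haagerup \cite{haagerup}. The passage from small sets to a spectral gap is in the spirit of \cite{miclo}. Once the norm is available, the optimization argument is a small-gain estimate as in \cite{nos,zyc}.

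\subsection{Paper organization and notations}
Section~\ref{sec:prob} states the problem and the network model, and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:conv} gives the convergence results, and Section~\ref{sec:sharp} shows that the moment exponent is sharp. Section~\ref{sec:end} concludes. Theorem~\ref{th:net} is proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector. For a positive vector $\omega$ and a matrix $X\in\R^{n\times m}$ with rows $\vx^{(i)}$, let
\[
\|X\|_\omega^2=\frac1n\sum_{i=1}^n\omega_i\|\vx^{(i)}\|^2 .
\]
The induced operator norm of an $n\times n$ matrix is $\op{\cdot}$; it is the same for every $m$. The letters $C$ and $c$ denote positive constants that depend only on the parameters $\delta,\Lambda$ of Assumption~\ref{as:deg}, and may change from line to line. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$, uniformly over the degree sequences under consideration.

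\section{Problem formulation}\label{sec:prob}
Node $i$ has a cost $F_i:\R^m\to\R$, a closed convex set $\cW_i\subseteq\R^m$ and a demand $\vr_i\in\R^m$. The nodes solve
\begin{equation}\label{eq:prob}
\min\ \sum_{i=1}^nF_i(\vw_i)\quad\text{subject to}\quad\vw_i\in\cW_i,\quad\sum_{i=1}^n\vw_i=\sum_{i=1}^n\vr_i .
\end{equation}

\begin{assum}[Strong convexity and Slater's condition]\label{as:cost}
Each $F_i$ is $\mu$-strongly convex, and \eqref{eq:prob} has a feasible point in the relative interior of $\cW_1\times\dots\times\cW_n$.
\end{assum}

Denote the solution by $(\vw_i^\star)$ and the optimal value by $F^\star$. With $\widetilde\vw_i=\argmin_{\cW_i}F_i$, the scale of the problem \emph{per node} is measured by
\begin{equation}\label{eq:scale}
R=\max_i\big(\|\vr_i\|+\|\widetilde\vw_i\|\big),\qquad
\Delta=\frac1n\Big(F^\star-\sum_iF_i(\widetilde\vw_i)\Big).
\end{equation}

The network $\cG$ is drawn once and then stays fixed. Node $i$ has $d_i^-$ in-ports and $d_i^+$ out-ports, where $\sum_id_i^-=\sum_id_i^+=M$. A uniformly random bijection matches out-ports to in-ports. Each matched pair is an edge from the sending node, its \emph{tail}, to the receiving node, its \emph{head}. Loops and parallel edges are kept. Put $d_i=d_i^-+d_i^+$.

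\begin{assum}[Degrees]\label{as:deg}
For fixed $\delta\in(0,1]$ and $\Lambda<\infty$, we have $d_i^-,d_i^+\ge2$ for all $i$, and $\frac1n\sum_id_i^{2+\delta}\le\Lambda$.
\end{assum}

The in-degrees and out-degrees may be correlated in any way. Let $N_{ij}$ be the number of edges from $j$ to $i$. We use the equal weights suggested in \cite[Remark~2]{zyc}:
\begin{equation}\label{eq:weights}
A_{ij}=\frac{(I+N)_{ij}}{1+d_i^-},\qquad B_{ij}=\frac{(I+N)_{ij}}{1+d_j^+}.
\end{equation}
If $\cG$ is strongly connected, there are unique probability vectors with $\pi_A^\T A=\pi_A^\T$ and $B\pi_B=\pi_B$. They can be far from uniform. For example, if $d_i^-=d_i^+$ for all $i$, then both are proportional to $1+d_i^+$, and Assumption~\ref{as:deg} permits a skewness of order $n^{1/(2+\delta)}$.

\section{The Distributed Dual Gradient Tracking Algorithm}\label{sec:alg}

\subsection{The dual problem and PPG}
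The dual of \eqref{eq:prob} is to minimize $f=\frac1n\sum_if_i$, where
\begin{equation}\label{eq:dual}
f_i(\vx)=\vx^\T\vr_i-\min_{\vw\in\cW_i}\{F_i(\vw)+\vx^\T\vw\}.
\end{equation}
Let $\vw_i(\vx)$ be the minimizer in \eqref{eq:dual}. Under Assumption~\ref{as:cost}, the map $\vw_i(\cdot)$ is $1/\mu$-Lipschitz, $\nabla f_i(\vx)=\vr_i-\vw_i(\vx)$, and $\min f=-F^\star/n$.

For general differentiable $f_i$, let $X_k$, $Y_k$ and $G_k$ have rows $\vx_k^{(i)}$, $\vy_k^{(i)}$ and $\nabla f_i(\vx_k^{(i)})$. PPG with stepsize $\alpha>0$ is
\begin{equation}\label{eq:ppg}
X_{k+1}=A(X_k-\alpha Y_k),\qquad Y_{k+1}=BY_k+G_{k+1}-G_k .
\end{equation}
We require $\one^\T Y_0=\one^\T G_0$, so that $\one^\T Y_k=\one^\T G_k$ for all $k$.

\subsection{The DDGT algorithm}
Node $i$ keeps a price $\vu_k^{(i)}$, an allocation $\vw_k^{(i)}$ and a surplus $\vs_k^{(i)}$. It starts from $\vu_0^{(i)}=\vw_0^{(i)}=0$ and $\vs_0^{(i)}=\vr_i$, and repeats
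\begin{equation}\label{eq:ddgt}
\begin{aligned}
\vu_{k+1}^{(i)}&=\sum\nolimits_jA_{ij}\big(\vu_k^{(j)}+\alpha\vs_k^{(j)}\big),\\
\vw_{k+1}^{(i)}&=\argmin_{\vw\in\cW_i}\big\{F_i(\vw)-\vw^\T\vu_{k+1}^{(i)}\big\},\\
\vs_{k+1}^{(i)}&=\sum\nolimits_jB_{ij}\vs_k^{(j)}-\big(\vw_{k+1}^{(i)}-\vw_k^{(i)}\big).
\end{aligned}
\end{equation}
This is the algorithm of \cite{zyc} without modification. One iteration takes one communication round. From $k=1$ on, it coincides with \eqref{eq:ppg} for the functions \eqref{eq:dual}, with $\vx_k^{(i)}=-\vu_k^{(i)}$ and $\vy_k^{(i)}=\vs_k^{(i)}$. The condition $\one^\T Y_1=\one^\T G_1$ holds because $\sum_i(\vw_k^{(i)}+\vs_k^{(i)})$ is conserved.

\section{Convergence Analysis}\label{sec:conv}

\subsection{A common norm for pushing and pulling}

\begin{theo}[Uniform mixing in one diagonal norm]\label{th:net}
Under Assumption~\ref{as:deg}, there is $\sigma=\sigma(\delta,\Lambda)\in(0,1)$ such that the following holds w.h.p. The network is strongly connected, $c\le n\pi_A^\T\pi_B\le C$, and some positive vector $\omega$ satisfies
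\begin{gather}
\frac1n\sum_i\big(\omega_i+\omega_i^{-1}\big)\le C,\label{eq:om}\\
\op{A^t-\one\pi_A^\T}+\op{B^t-\pi_B\one^\T}\le C\sigma^t\qquad\text{for all }t\ge0.\label{eq:mix}
\end{gather}
\end{theo}

The proof is in the Appendix. We call a network \emph{typical} if it satisfies these conclusions. This property does not involve the costs, and the nodes never need to know $\omega$.

The norm must be diagonal because the gradients act node by node. If each $\nabla f_i$ is $L$-Lipschitz, then
\begin{equation}\label{eq:lip}
\|G_{k+1}-G_k\|_\omega\le L\|X_{k+1}-X_k\|_\omega ,
\end{equation}
however widely the entries of $\omega$ vary.

By \eqref{eq:om} and the Cauchy--Schwarz inequality, $c\le\|\one\|_\omega\le C$. Together with \eqref{eq:mix} for $t=0,1$, the same two facts give
\begin{equation}\label{eq:conseq}
\frac1n\sum_i\|\vx^{(i)}\|+\|\pi_A^\T X\|\le C\|X\|_\omega,\qquad
\|n\pi_B\|_\omega+\op{A}+\op{B}\le C .
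\end{equation}

\subsection{Convergence analysis of PPG without convexity}
In this subsection the $f_i$ are general functions. Define
\[
\bar\vx_k=X_k^\T\pi_A,\qquad E_k=(I-\one\pi_A^\T)X_k,\qquad Z_k=(I-\pi_B\one^\T)Y_k ,
\]
and put $g_k=\|\nabla f(\bar\vx_k)\|$ and $\xi_k=L\|E_k\|_\omega+\|Z_k\|_\omega$.

\begin{theo}[Convergence of PPG]\label{th:ppg}
Let the network be typical, let each $\nabla f_i$ be $L$-Lipschitz, and let $f^\star=\inf f>-\infty$. Let $\varrho\in[0,L]$ satisfy $\|\nabla f\|^2\ge2\varrho(f-f^\star)$ everywhere; the value $\varrho=0$ is always allowed. If $0<\alpha\le c/L$, then
\begin{equation}\label{eq:ppgbound}
\sum_{k=0}^\infty\frac{g_k^2+\xi_k^2}{(1-c\alpha\varrho)^k}\le C\Big(\frac{f(\bar\vx_0)-f^\star}{\alpha}+\xi_0^2\Big).
\end{equation}
If all nodes start at the same point $\vx_0$ and $Y_0=G_0$, then $\xi_0\le C\max_i\|\nabla f_i(\vx_0)\|$.
\end{theo}

\begin{proof}
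Put $\nu=n\pi_A^\T\pi_B$ and $\lambda^2=1-\alpha\nu\varrho/2$. For small $c$ we have $\alpha\nu L\le1$ and $\lambda\ge(1+\sigma)/2$. By \eqref{eq:conseq}, the vector $G_k^\T\one/n$ differs from $\nabla f(\bar\vx_k)$ by at most $C\xi_k$. Since $Y_k=Z_k+\pi_B\one^\T G_k$, we obtain
\begin{equation}\label{eq:Y}
\|Y_k\|_\omega\le C(g_k+\xi_k),\qquad\|Y_k^\T\pi_A-\nu\nabla f(\bar\vx_k)\|\le C\xi_k .
\end{equation}
The recursion \eqref{eq:ppg} gives
\begin{align*}
E_{k+1}&=(A-\one\pi_A^\T)(E_k-\alpha Y_k),\\
Z_{k+1}&=(B-\pi_B\one^\T)Z_k+(I-\pi_B\one^\T)(G_{k+1}-G_k),\\
X_{k+1}-X_k&=(A-I)E_k-\alpha AY_k .
\end{align*}
Fix $K$ and write $\sq{v}^2=\sum_{k=0}^K\lambda^{-2k}|v_k|^2$, using $\|\cdot\|_\omega$ for matrix sequences. Unroll the first two identities, and apply \eqref{eq:mix}, \eqref{eq:lip} and Young's convolution inequality. This yields
\[
L\sq{E}\le C\big(\xi_0+\alpha L\sq{Y}\big),\qquad
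\sq{Z}\le C\big(\xi_0+L\sq{E}+\alpha L\sq{Y}\big).
\]
With \eqref{eq:Y} and a small enough $c$, it follows that
\begin{equation}\label{eq:gain1}
\sq{\xi}\le C\xi_0+C\alpha L\sq{g}.
\end{equation}

Next, $\bar\vx_{k+1}=\bar\vx_k-\alpha\nu(\nabla f(\bar\vx_k)+\mathbf e_k)$ with $\|\mathbf e_k\|\le C\xi_k$. For $\Delta_k=f(\bar\vx_k)-f^\star$, smoothness gives
\[
\Delta_{k+1}\le\Delta_k-\frac{\alpha\nu}2g_k^2+\frac{\alpha\nu}2\|\mathbf e_k\|^2
\le\lambda^2\Delta_k-\frac{\alpha\nu}4g_k^2+C\alpha\xi_k^2 .
\]
Multiplying by $\lambda^{-2(k+1)}$ and summing gives $\sq{g}^2\le C\Delta_0/\alpha+C\sq{\xi}^2$. Combine this with \eqref{eq:gain1}, take $c$ small, and let $K\to\infty$ to obtain \eqref{eq:ppgbound}. The last statement follows from $E_0=0$, \eqref{eq:om} and \eqref{eq:mix}.
\end{proof}

\subsection{Convergence of the DDGT}
An iterate of \eqref{eq:ddgt} with $k\ge1$ is optimal if supply equals demand and all prices agree. With $\bar\vu_k=\frac1n\sum_i\vu_k^{(i)}$, we therefore use the residual
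\[
\mathrm{Res}_k=\Big\|\frac1n\sum_i\big(\vw_k^{(i)}-\vr_i\big)\Big\|+\frac1{\mu n}\sum_i\big\|\vu_k^{(i)}-\bar\vu_k\big\| .
\]

\begin{theo}[Convergence of the DDGT]\label{th:conv}
Let the network be typical, let Assumption~\ref{as:cost} hold, and let $0<\alpha\le c\mu$. Then $\vw_k^{(i)}\to\vw_i^\star$ for every $i$, and for all $k\ge1$,
\[
\frac1k\sum_{t=1}^k\mathrm{Res}_t^2\le\frac Ck\Big(\frac\Delta\alpha+R^2\Big).
\]
\end{theo}

\begin{proof}
Apply Theorem~\ref{th:ppg} from time $1$, with $L=1/\mu$ and $\varrho=0$. We have $\|\vx_1^{(i)}\|\le\alpha R$, hence $\|\vw_1^{(i)}\|\le2R$, and \eqref{eq:conseq} gives $g_1+\xi_1\le CR$. Also $f(0)-f^\star=\Delta$ and $\|\nabla f(0)\|\le R$, so $f(\bar\vx_1)-f^\star\le\Delta+2\alpha R^2$. Finally, $\mathrm{Res}_k\le C(g_k+\xi_k)$ by \eqref{eq:conseq}. This proves the bound and shows that $g_k,\xi_k\to0$.

The allocation $(\vw_i(\bar\vx_k))$ is optimal for the total demand $\sum_i\vr_i-n\nabla f(\bar\vx_k)$, which tends to $\sum_i\vr_i$. The optimal cost is a convex function of the total demand. By Slater's condition, it is continuous at $\sum_i\vr_i$ relative to its domain. Hence $\sum_iF_i(\vw_i(\bar\vx_k))\to F^\star$. These allocations are bounded by strong convexity, and each limit point is feasible and optimal. They therefore converge to $(\vw_i^\star)$. Since $E_k\to0$, so does $(\vw_k^{(i)})$.
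\end{proof}

\subsection{Linear convergence rate of the DDGT}

\begin{theo}[Linear rate of the DDGT]\label{th:lin}
In the setting of Theorem~\ref{th:conv}, suppose also that $\cW_i=\R^m$ and that $\nabla F_i$ is $\kappa\mu$-Lipschitz for every $i$. Then, for $k\ge1$,
\[
\frac1n\sum_i\|\vw_k^{(i)}-\vw_i^\star\|\le CR\,\kappa\sqrt{\frac{\kappa\mu}{\alpha}}\,\Big(1-\frac{c\alpha}{\kappa\mu}\Big)^k .
\]
\end{theo}

\begin{proof}
The dual $f$ is now $\varrho$-strongly convex with $\varrho=1/(\kappa\mu)$. Thus $f(\bar\vx_1)-f^\star\le g_1^2/(2\varrho)\le C\kappa\mu R^2$, and the minimizer $\vx^\star$ satisfies $\|\bar\vx_k-\vx^\star\|\le g_k/\varrho$. Since $\vw_i^\star=\vw_i(\vx^\star)$, the mean error is at most $\kappa g_k+C\xi_k$. Apply \eqref{eq:ppgbound}.
\end{proof}

With $\alpha=c\mu$, the mean error is at most $\epsilon R$ after $O(\kappa\log(\kappa/\epsilon))$ rounds. Centralized dual gradient descent has a bound of the same order. The bound is independent of $n$, although the diameter of $\cG$ tends to infinity. The largest error is at most $n$ times the mean, so every node has error at most $\epsilon R$ after $O(\kappa\log(n\kappa/\epsilon))$ rounds.

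\section{Sharpness of the Moment Condition}\label{sec:sharp}
Call a stepsize $\alpha$ \emph{safe} for a given network and a given $\mu$ if the iterates of \eqref{eq:ddgt} are bounded for all scalar demands and all identical unconstrained costs $F_i(w)=w^2/(2h)$ with $0<h\le1/\mu$. These costs are $\mu$-strongly convex.

\begin{theo}[Necessary stepsize]\label{th:sharp}
On any network, a safe stepsize satisfies $\alpha\operatorname{sr}(BA)\le64\mu$, where $\operatorname{sr}$ is the spectral radius. For every $p\in(1,2)$, there are degree sequences with $d_i^\pm\ge2$ and $\frac1n\sum_id_i^p\le20$ for which, w.h.p., every safe stepsize satisfies $\alpha\le10^5\mu\,n^{1-2/p}$.
\end{theo}

\begin{proof}
Let $S(z)=\sum_k\vs_kz^k$ be the generating function of the stacked surpluses. If $\alpha$ is safe, it converges for $|z|<1$. Eliminating the prices from \eqref{eq:ddgt} gives
\[
(I+hH(z))S(z)=(I-zB)^{-1}\vr,\qquad H(z)=\alpha z(1-z)(I-zB)^{-1}(I-zA)^{-1}A .
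\]
The demand vector $\vr$ is arbitrary, so $I+hH(z)$ is invertible for all $h\in(0,1/\mu]$. Thus the spectrum of $H(z)/\mu$ avoids $(-\infty,-1]$.

The function $\mathcal K(z)=4z/(1-z)^2$ maps the unit disk conformally onto $\mathbb C\setminus(-\infty,-1]$. Hence $\Phi(z)=\mathcal K^{-1}(H(z)/\mu)$ is a holomorphic matrix function with $\Phi(0)=0$ and $\operatorname{sr}\Phi(z)<1$. The spectral radius of a holomorphic matrix function is subharmonic \cite{vesentini}. The maximum principle, applied to $\Phi(z)/z$, gives $\operatorname{sr}\Phi(1/2)\le1/2$. It follows that $\operatorname{sr}H(1/2)\le8\mu$. Since $H(1/2)\ge\alpha BA/8$ entrywise, the first statement is proved.

Now give node $1$ both degrees equal to $D=\lfloor n^{1/p}\rfloor$, and give every other node both degrees equal to two. Reveal the partners of the out-ports of node $1$. As $D=o(n)$, w.h.p.\ they belong to at least $D/2$ distinct other nodes. Select one out-port at each of these nodes. At least $D/2$ in-ports of node $1$ remain, and their partners form a uniform subset of the other $2(n-1)$ out-ports. The number of selected ports in this subset is hypergeometric with mean at least $D^2/(8n)\to\infty$. So w.h.p.\ at least $D^2/(16n)$ nodes $v$ are joined to node $1$ in both directions. Each contributes $B_{1v}A_{v1}\ge1/9$ to $(BA)_{11}$. Therefore $\operatorname{sr}(BA)\ge D^2/(144n)$, and the second statement follows.
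\end{proof}

\section{Conclusion}\label{sec:end}
On random directed networks with in-degrees and out-degrees at least two and a bounded degree moment of order above two, DDGT and PPG with equal weights have stepsizes and rates that do not depend on the network size. Large skewness alone therefore does not slow them down. The statement fails for every moment order below two. We have not settled the case in which only the second moment is bounded, nor that of nodes with a single in-link or out-link, and we have not optimized the constants.

\appendix
All walks are directed unless stated otherwise, and $|\gamma|$ is the number of edges of a walk $\gamma$. A \emph{path} is a walk with distinct nodes. A \emph{cycle} is a nonempty closed walk whose nodes are otherwise distinct. Assumption~\ref{as:deg} implies
\begin{equation}\label{eq:basic}
2n\le M\le\Lambda n,\qquad\max_id_i\le\sqrt{\Lambda n},\qquad\sum_{i\in S}d_i\le\sqrt{\Lambda n|S|}.
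\end{equation}

\subsection{Preliminary results on the random network}
The first two lemmas are expansion properties of a familiar kind. We prove the versions needed for unbounded degrees.

\begin{lemma}[Small sets are sparse]\label{le:sparse}
For every $\eta\in(0,1]$ there is $\varepsilon>0$ such that, w.h.p., every set $S$ of at most $\varepsilon n$ nodes spans at most $(1+\eta)|S|$ edges.
\end{lemma}

\begin{proof}
A minimal violating subgraph has $s\le\varepsilon n$ nodes and $j=\lfloor(1+\eta)s\rfloor+1\le3s$ edges, and it uses at least two ports at each of its nodes. A given set of $j$ out-ports is matched to a given set of $j$ in-ports with probability $\binom Mj^{-1}\le(j/M)^j$. For any $x,y>0$, the number of eligible sets of $2j$ ports is at most
\[
x^{-s}y^{-2j}\prod_i\Big[1+x\big((1+y)^{d_i}-1-d_iy\big)\Big].
\]
Take $y=(s/n)^{1/(2+\delta)}$ and $x=y^\delta\le1$. The $i$th factor is at most $\exp(xd_i^2y^2)$ if $d_iy\le1$, and at most $\exp(d_iy)$ otherwise. In both cases it is at most $\exp((d_iy)^{2+\delta})$, so the product is at most $e^{\Lambda s}$. Also $(j/M)^j\le4^sy^{(2+\delta)j}$. The probability of a violation is therefore at most
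\[
\sum_{s\le\varepsilon n}(4e^\Lambda)^sy^{\delta(j-s)}\le\sum_{s\le\varepsilon n}\Big[4e^\Lambda(s/n)^{\delta\eta/(2+\delta)}\Big]^s ,
\]
which tends to zero if $\varepsilon$ is small.
\end{proof}

\begin{lemma}[Large sets are well connected]\label{le:cut}
For every $\beta\in(0,1/2]$ there is $\varepsilon>0$ such that, w.h.p., at least $\varepsilon n$ edges leave each set $S$ with $\beta n\le|S|\le(1-\beta)n$. Moreover, $\cG$ is strongly connected w.h.p.
\end{lemma}

\begin{proof}
Let $\varepsilon_0$ be given by Lemma~\ref{le:sparse} for $\eta=1/2$, and put $n_0=\lfloor\varepsilon_0n\rfloor$. Take $\varepsilon$ so small that $\lceil4\varepsilon n\rceil\le\min\{\beta n,n_0\}$. A \emph{trial} is specified by node sets $U,U'$ of size $\lceil4\varepsilon n\rceil$, a set $Q$ of at most $\varepsilon n$ out-ports, and a set $Q'$ of at most $\varepsilon n$ in-ports. Grow $U$ by revealing, one at a time, the partners of its out-ports outside $Q$ and adding their nodes. Then grow $U'$ backwards in the same way, avoiding $Q'$. Stop each set when it has $n_0$ nodes. The trial \emph{succeeds} if both sets reach this size, they are disjoint, and each has used at most $3n_0/2$ edges.

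After a success, the first set has at least $n_0/4$ unrevealed out-ports outside $Q$, and the second has at least $n_0/2$ unrevealed in-ports. The conditional probability that no edge joins these ports is at most $(1-n_0/(2M))^{n_0/4}\le e^{-cn}$, where $c$ does not depend on $\varepsilon$. For small $\varepsilon$ there are at most $e^{cn/2}$ trials. So w.h.p.\ every successful trial has such an edge.

Suppose that fewer than $\varepsilon n$ edges leave $S$. Let $Q,Q'$ be their ports, and choose $U\subseteq S$ and $U'\subseteq S^c$. The two growing sets stay in $S$ and in $S^c$. Neither gets stuck, since a stuck set $V$ would span at least $2|V|-\varepsilon n>3|V|/2$ edges. By Lemma~\ref{le:sparse} the trial succeeds. This produces an edge that leaves $S$ from a port outside $Q$, a contradiction.

Finally, if no edge leaves a nonempty proper set $S$, then both $S$ and $S^c$ span at least twice as many edges as they have nodes. Both thus have more than $\varepsilon_0n$ nodes, which the first statement excludes.
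\end{proof}

The third lemma is a standard peeling argument. An \emph{arrow} on an edge is an auxiliary orientation, unrelated to the direction of communication.

\begin{lemma}[Arrows on a sparse graph]\label{le:arrow}
Let $s\ge1$. Suppose that every node set $S$ of a loopless undirected multigraph spans at most $(1+\frac1{6s+4})|S|$ edges. Then there are disjoint undirected paths with $2s+1$ nodes, called threads, and an arrow on every edge, with the following properties. Within a thread, the arrows point away from its middle node. Each middle node has two outgoing arrows, and every other node has at most one.
\end{lemma}

\begin{proof}
Every nonempty subgraph has a node of degree at most one, a component that is a cycle, or a path of $2s+1$ nodes of degree two. Otherwise, suppressing its nodes of degree two would leave a multigraph with $j$ edges and at most $2j/3$ nodes. The subgraph would then have at most $(2s+1)j$ nodes and at least $j/3$ more edges than nodes, contrary to the hypothesis.

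Remove such pieces repeatedly, in the listed order of preference, together with their incident edges. Direct the removed edges away from the node in the first case, around the cycle in the second, and away from the middle of the path in the third.
\end{proof}

\subsection{Proof of Theorem~\ref{th:net}}
Reversing all edges preserves the model and exchanges $A$ with $B^\T$. The construction below respects this symmetry. Fix an integer $D$ with $\Lambda D^{-\delta}\le1/100$, and put
\[
\theta=\frac\delta4,\quad\rho=2^{\theta/18},\quad h=200D^2,\quad D'=Dh^2\Lambda^h,\quad\tau=\frac\theta{400\Lambda},\quad\zeta=\frac{\tau^2}8 .
\]
Let $\ell_1=\lceil\log^2n\rceil$. By Lemma~\ref{le:sparse}, we can let $\ell_0\le\ell_1$ tend to infinity so slowly that w.h.p.
\begin{equation}\label{eq:uni}
\text{no set of at most $4\ell_0$ nodes spans more edges than it has nodes.}
\end{equation}
Call a cycle \emph{short} if its length is at most $\ell_0$. Under \eqref{eq:uni}, short cycles with different edge sets are disjoint, and a walk of length at most $\ell_0$ meets at most one of them.

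\smallskip
\noindent{\bf Step 1: Damp the edges at which weight accumulates}

For an edge $e$ from $u$ to $v$, put $p_e=1/d_v^-$ and $q_e=1/d_u^+$. Edge weights extend to walks by multiplication. Thus $p(\gamma)\le2^{-|\gamma|}$, and the walks of a given length that end at a given node have total $p$-weight one. The walks that \emph{start} at a node can have a very large total weight.

Call $e$ \emph{pull-regular} if $d_u\le D$ and the following holds. The walks of lengths $1,\dots,h$ that leave $u$ by a first edge other than $e$ visit only nodes of degree at most $D'$, and their total $p$-weight is at most $h^2$. Put $\chi_e=1$ if $e$ is pull-regular, and $\chi_e=d_u^+$ otherwise. Define push-regularity and $\chi'_e\in\{1,d_v^-\}$ in the same way in the reversed network. Let $\hat\chi_e=\hat\chi'_e=1$ on the edges of short cycles, and let $\hat\chi_e=\chi_e$ and $\hat\chi'_e=\chi'_e$ elsewhere. The \emph{damped} weight is $\tilde p_e=p_e/\hat\chi_e$.

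Let $m_s$ be the largest total $\tilde p$-weight of the walks of length $s$ that start at one node $u$, and let $1\le s\le h$. If $u$ has a pull-regular out-edge, the total is at most $h^2+m_{s-1}$. If it has none, then under \eqref{eq:uni} all its out-edges except at most one are damped by $d_u^+$, and the total is at most $(\frac12+\frac12)m_{s-1}$. Hence $m_s\le2h^3\le2^{h/4}$ for $s\le h$, and $m_s\le C2^{s/4}$ for all $s$. For every node $v$ we obtain
\begin{equation}\label{eq:squares}
\sum_{|\gamma|=s,\ \gamma\text{ ends at }v}\tilde p(\gamma)^2\le2^{-s},\qquad
\sum_{|\gamma|=s,\ \gamma\text{ starts at }v}\tilde p(\gamma)^2\le C2^{-3s/4}.
\end{equation}

\smallskip
\noindent{\bf Step 2: Bound the paths and cycles that mix pulling and pushing}

Let $a,b$ be edge weights and let $\gamma$ be a nonempty walk. Cut $\gamma$ into consecutive nonempty segments, and label each segment pull or push; neighboring labels may agree. A segment $\gamma'$ has value $\tau a(\gamma')$ if it is labeled pull, and $\tau b(\gamma')$ otherwise. Let $W_\tau(\gamma;a,b)$ be the sum, over all cuttings and labelings, of the product of these values. Put
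\[
\overline W(\gamma)=W_{2\tau}\big(\gamma;\ \rho^{-2}p\chi^\theta,\ \rho^{-2}q(\chi')^\theta\big).
\]
We claim that, for large $n$ and $1\le\ell\le\ell_1$,
\begin{equation}\label{eq:first}
\E\sum_{\text{paths},\,|\gamma|=\ell}\overline W(\gamma)\le Cn\rho^{-\ell},\qquad
\E\sum_{\text{cycles},\,|\gamma|=\ell}\overline W(\gamma)\le C\rho^{-\ell},
\end{equation}
where a cycle is counted once for each starting node.

Fix the nodes, ports, cuts and labels of a possible path or cycle $\gamma$. It is present with probability at most $2M^{-\ell}$. Condition on its presence. For each pull edge whose tail $u$ has $d_u\le D$, run the following \emph{test}. Starting from the other out-ports of $u$, reveal edges in breadth-first order to depth $h$. Stop with a \emph{collision} on reaching a node that lies on $\gamma$ or was reached before, in any test. Otherwise, stop with a \emph{failure} on reaching a node of degree above $D'$, or when the revealed walks have total $p$-weight above $h^2$. If neither happens, the edge is pull-regular. Push edges are tested symmetrically.

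The tests are run one after another. Each reveals $O(1)$ edges, so by \eqref{eq:basic} it has a collision with conditional probability $o(1)$. A collision may use up a starting port of one later test, in which case we skip that test. No other outcome can do so.

Consider a test that is not skipped. Each revealed partner is uniform among $(1-o(1))M$ in-ports. The expected number of new out-ports that it brings is at most $\Lambda$, so the test reveals at most $Dh\Lambda^{h-1}$ edges in expectation. Each reaches a degree above $D'$ with conditional probability at most $\Lambda/D'$. The first kind of failure thus has probability at most $1/h$. Next, give each new out-port the $p$-weight of the walk that leads to its node. Revealing a port of weight $w$ creates ports of expected total weight at most
\[
(1+o(1))\,w\sum_i\frac{d_i^-}M\cdot\frac{d_i^+}{d_i^-}=(1+o(1))\,w .
\]
The ports at each depth therefore have expected total weight at most $2D$, and the revealed walks have expected total weight at most $Dh$. By Markov's inequality, a failure of either kind has conditional probability at most $2D/h=1/(100D)$.

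Charge a factor $D^\theta$ to each failure and $D^{2\theta}$ to each collision. These charges cover the factors $\chi^\theta$ and $(\chi')^\theta$ of all tested and skipped edges. Since $D^\theta-1\le\theta D$, their product has expectation at most
\begin{equation}\label{eq:tests}
\big(1+\theta/100+o(1)\big)^\ell .
\end{equation}

Put $\phi_i=d_i^\theta$ if $d_i>D$, and $\phi_i=1$ otherwise. The remaining factors $\chi^\theta$ and $(\chi')^\theta$ are bounded by $\phi_i$ at the tail of a pull edge and at the head of a push edge. We now sum over nodes and ports, dropping the requirement that the nodes be distinct. A position inside a pull segment contributes
\[
\sum_i\frac{d_i^-d_i^+}M\cdot\frac{\phi_i}{d_i^-}\le1+\frac\theta M\sum_{d_i>D}d_i^2\le1+\frac\theta{100},
\]
and a position inside a push segment has the same bound. A position at a cut contributes at most $M^{-1}\sum_id_i^{2+2\theta}\le\Lambda$. Including the factor $2\tau$ and the two labels of the new segment, this becomes $4\tau\Lambda=\theta/100$. The two ends of a path together contribute at most $Cn$, and the starting node of a cycle contributes at most $C$. Finally, $(1+\theta/50)(1+\theta/100+o(1))\le\rho$. With the factor $\rho^{-2\ell}$, this proves \eqref{eq:first}.

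We deduce that w.h.p.
\begin{equation}\label{eq:whp}
T:=\sum_{\text{paths},\,1\le|\gamma|\le\ell_1}\overline W(\gamma)\le Cn,\qquad
\sum_{\text{cycles},\,\ell_0<|\gamma|\le\ell_1}\overline W(\gamma)\le\zeta .
\end{equation}
The second bound follows from Markov's inequality. For the first, let $T_J$ be the part of $T$ from paths whose length and degrees are at most $J$. Since $\sum_{d_i>J}d_i^{2+2\theta}\le\Lambda nJ^{-\delta/2}$, the computation above gives $\E(T-T_J)\le Cn(\rho^{-J}+J^{-\delta/2})$. Regularity is decided by an exploration to depth $h$ that never continues from a node of degree above $D'$. Exchanging the partners of two ports thus changes the regularity of $O(1)$ edges, and changes $T_J$ by an amount bounded independently of $n$. By the bounded differences inequality for random permutations \cite{mcd}, $T_J\le\E T_J+n$ w.h.p.\ for each fixed $J$. Hence
\[
\limsup_n\ \mathbb P(T>\E T+2n)\le C(\rho^{-J}+J^{-\delta/2}),
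\]
and we let $J\to\infty$.

The rest of the proof is deterministic. It uses \eqref{eq:uni}, \eqref{eq:whp}, and Lemmas~\ref{le:sparse} and~\ref{le:cut} for finitely many parameter values determined by $\delta$ and $\Lambda$.

\smallskip
\noindent{\bf Step 3: Construct $\omega$}

Mark one edge on each short cycle. Let $a_e=\rho^{-2}p_e\hat\chi_e^\theta$ and $b_e=\rho^{-2}q_e(\hat\chi'_e)^\theta$ on unmarked edges, and multiply both by $\zeta$ on marked edges. Write $W_\tau(\gamma)=W_\tau(\gamma;a,b)$. Then $W_{2\tau}\le\overline W$. A short cycle of length $\ell$ has $W_{2\tau}\le\zeta2^{-\ell}(1+4\tau)^\ell\le\zeta$. By \eqref{eq:whp}, the cycles of length at most $\ell_1$ that start at any given node have total $W_{2\tau}$-weight at most $2\zeta$.

Adding a cut multiplies a term of $W_\tau$ by $\tau$. Hence concatenation satisfies
\begin{equation}\label{eq:concat}
W_\tau(\gamma\gamma')\le(2/\tau)\,W_\tau(\gamma)W_\tau(\gamma').
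\end{equation}
We show by induction on $\ell\le\ell_1$ that the nonempty closed walks of length at most $\ell$ at any node have total $W_\tau$-weight at most $\tau^2/4$.

By loop erasure, every walk that is not closed consists of a \emph{base} path with a closed walk, possibly empty, inserted at each of its nodes. A nonempty closed walk has the same form with a cycle as its base: keep the first edge and erase the loops of the rest. The inserted walks are shorter than the original, so the induction hypothesis applies to them.

Fix a base $\gamma$ and the set $\mathcal I$ of its interior positions with a nonempty insertion. Apply \eqref{eq:concat} wherever an insertion meets the base, and sum over the insertions. An interior insertion contributes at most $(2/\tau)^2\tau^2/4=1$. The optional insertions at the two ends contribute at most $(1+\tau/2)^2\le2$. What remains is the product of $W_\tau$ over the pieces into which $\mathcal I$ divides $\gamma$. When we sum over $\mathcal I$, a cutting with $j$ segments is counted $2^{j-1}$ times. The walks with base $\gamma$ therefore have total weight at most $W_{2\tau}(\gamma)$. For closed walks at a node the total is at most $2\zeta=\tau^2/4$, which completes the induction.

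The same estimate shows that all nonempty walks of length at most $\ell_1$ have total weight at most $T+n\le Cn$. In particular, $\sum_{|\gamma|=\ell_1}\rho^{-\ell_1}W_\tau(\gamma)=o(1)$. Cutting longer walks into pieces of length $\ell_1$ and using \eqref{eq:concat}, we obtain
\begin{equation}\label{eq:allwalks}
\sum_{|\gamma|\ge1}\rho^{-|\gamma|}W_\tau(\gamma)\le Cn .
\end{equation}

Let $(K_A)_{ij}$ and $(K_B)_{ij}$ be the sums of $a_e/\rho$ and of $b_e/\rho$ over the edges from $j$ to $i$. Define
\begin{equation}\label{eq:defom}
\Gamma=\tau\sum_{s\ge1}(K_A^s+K_B^s),\qquad
r=\sum_{j\ge0}\Gamma^j\one,\qquad l=\sum_{j\ge0}(\Gamma^\T)^j\one,\qquad
\omega_i=\Big(\frac{l_i}{r_i}\Big)^{1/(1+\theta)}.
\end{equation}
The left side of \eqref{eq:allwalks} equals $\sum_{j\ge1}\one^\T\Gamma^j\one$. Thus all these series converge, and $\one^\T r=\one^\T l\le Cn$. Since $r_i,l_i\ge1$,
\begin{equation}\label{eq:moments}
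\frac1n\sum_i\big(\omega_i^{1+\theta}+\omega_i^{-1-\theta}\big)\le C .
\end{equation}
This proves \eqref{eq:om}. Moreover, $\Gamma r\le r$ and $\Gamma^\T l\le l$, so the Cauchy--Schwarz inequality gives
\[
\sum_i\frac{l_i}{r_i}(\Gamma\vx)_i^2\le\sum_i\frac{l_i}{r_i}(\Gamma r)_i\sum_j\Gamma_{ij}\frac{x_j^2}{r_j}\le\sum_j\frac{l_j}{r_j}x_j^2 .
\]
As $0\le\tau K_A^s\le\Gamma$ entrywise, we conclude that
\begin{equation}\label{eq:schur}
\|K_A^s\|_{[l/r]}\le1/\tau\qquad\text{for all }s .
\end{equation}

\smallskip
\noindent{\bf Step 4: Contract the vectors with small support}

Let $(P_s)_{ij}$ and $(\widetilde P_s)_{ij}$ be the sums of $p(\gamma)$ and of $\tilde p(\gamma)$ over the paths of length $s$ from $j$ to $i$, with $P_0=I$. We claim that for each fixed $s\ge1$ there is $\varepsilon_s>0$ such that
\begin{equation}\label{eq:tree}
\|\widetilde P_s\vx\|\le C2^{-s/3}\|\vx\|\qquad\text{if }|\operatorname{supp}\vx|\le\varepsilon_sn ,
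\end{equation}
where $C$ does not depend on $s$.

By \eqref{eq:basic}, the nodes reachable from $\operatorname{supp}\vx$ within $s$ steps form an arbitrarily small fraction of all nodes if $\varepsilon_s$ is small. By Lemma~\ref{le:sparse}, we can apply Lemma~\ref{le:arrow} to the graph on these nodes, ignoring loops and directions. Each step of a path goes with or against its arrow. A step against an arrow is followed by a step with an arrow only at the middle of a thread. This happens at most once on a path of length $s$. Indeed, two consecutive occurrences would give a node reachable from two different middles along at most $s$ arrows, and this node would lie in two threads.

Every path of length $s$ thus consists of three parts, possibly empty: a part that follows the arrows, a part along one thread, and a part against the arrows. Let $U_t$, $V_t$ and $U'_t$ be the matrices of $\tilde p$-weights of the paths of length $t$ of these three kinds. On the columns indexed by $\operatorname{supp}\vx$,
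\[
\widetilde P_s\le\sum_{t_1+t_2+t_3=s}U'_{t_3}V_{t_2}U_{t_1}\qquad\text{entrywise}.
\]
From any node, at most two paths of length $t\le s$ follow the arrows, because such a path cannot branch again after a middle. Apply the Cauchy--Schwarz inequality at each end node, together with \eqref{eq:squares}. This gives $\|U_t\|^2\le2\cdot2^{-t}$. The same argument for the transpose gives $\|U'_t\|^2\le C2^{-3t/4}$. The row and column sums of $V_t$ are at most $2\cdot2^{-t}$. The displayed sum therefore has norm at most $C(s+1)^22^{-3s/8}$, which proves \eqref{eq:tree}.

We now remove the damping. Note that $p=(p\hat\chi^\theta)^{1/(1+\theta)}\,\tilde p^{\,\theta/(1+\theta)}$. Take nonnegative Euclidean unit vectors $\vx,\vy$ with $|\operatorname{supp}\vx|\le\varepsilon_sn$. Summing over the paths $\gamma$ of length $s$, with start $j$ and end $i$, H\"older's inequality gives
\[
\sum_\gamma p(\gamma)\sqrt{\frac{\omega_i}{\omega_j}}\,y_ix_j\le
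\bigg(\sum_\gamma(p\hat\chi^\theta)(\gamma)\sqrt{\frac{l_i/r_i}{l_j/r_j}}\,y_ix_j\bigg)^{\frac1{1+\theta}}
\big(\vy^\T\widetilde P_s\vx\big)^{\frac\theta{1+\theta}} .
\]
A path of length $s\le\ell_0$ contains at most one marked edge. By \eqref{eq:schur}, the first sum on the right is therefore at most $\rho^{3s}/(\zeta\tau)=C2^{\theta s/6}$. With \eqref{eq:tree}, we obtain
\begin{equation}\label{eq:Ps}
\|P_s\vx\|_\omega\le C2^{-\theta s/12}\|\vx\|_\omega\qquad\text{if }|\operatorname{supp}\vx|\le\varepsilon_sn .
\end{equation}
For $s=1$ the restriction on the support is unnecessary, because $\widetilde P_1$ has bounded row and column sums by Step~1. Since $A\le I+P_1$ entrywise, $\op{A}\le C$.

The matrix $A$ describes a walker at $i$ who either stays there or moves backwards along one of the in-edges, each with probability $1/(1+d_i^-)$. Choose $z>1$ with $2z/(3-z)=2^{\theta/24}$, and give every time step an extra factor $z$. The stays at $i$, followed by a move along a given edge $e$, then have total weight
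\[
\frac z{1+d_i^--z}\le2^{\theta/24}p_e .
\]
The stays at the last node have total weight at most $3$. Hence $z^t(A^t)_{ij}$ is at most three times the sum of $2^{\theta|\gamma|/24}p(\gamma)$ over the walks $\gamma$ from $j$ to $i$ with $|\gamma|\le t$.

Let $t\le\ell_0$. By \eqref{eq:uni}, the union of two such walks has at most one undirected cycle, so a walk is determined by its loop erasure and its length. Each erased edge has weight at most $2^{\theta/24}/2\le3/4$. Therefore
\[
A^t\le12z^{-t}\sum_{s=0}^t2^{\theta s/24}P_s\qquad\text{entrywise}.
\]
By \eqref{eq:Ps}, we can fix $t_0$ and then $\varepsilon_*>0$, both independent of $n$, such that
\begin{equation}\label{eq:small}
\|A^{t_0}\vx\|_\omega\le\tfrac12\|\vx\|_\omega\qquad\text{if }|\operatorname{supp}\vx|\le\varepsilon_*n .
\end{equation}

\smallskip
\noindent{\bf Step 5: Bound the powers of $A$ and the Perron vector}

By \eqref{eq:om}, $\frac1n\sum_i|x_i|\le C\|\vx\|_\omega$. So at most $\varepsilon_*n$ entries of $\vx$ exceed $C\|\vx\|_\omega/\varepsilon_*$ in absolute value. Apply \eqref{eq:small} to these entries. For the remaining entries, use that $A$ does not increase the maximum norm. Repeating this gives, for every $j$,
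\begin{equation}\label{eq:split}
A^{jt_0}\vx=\vy+\vz,\qquad\|\vy\|_\omega\le2^{-j}\|\vx\|_\omega,\qquad\|\vz\|_\infty\le C\|\vx\|_\omega .
\end{equation}
Since $\op{A}\le C$, it follows that $\sup_t\op{A^t}\le C$. Letting $t\to\infty$ gives $\op{\one\pi_A^\T}\le C$. For the indicator $\one_S$ of a set $S$, H\"older's inequality and \eqref{eq:moments} now yield
\begin{equation}\label{eq:ui}
\pi_A^\T\one_S\le C\|\one_S\|_\omega\le C\big(|S|/n\big)^{\theta/(2+2\theta)} .
\end{equation}

We claim that for each $\beta>0$ there is $c_\beta>0$ such that
\begin{equation}\label{eq:lower}
\pi_A(i)\ge c_\beta/n\qquad\text{for all but at most $\beta n$ nodes}.
\end{equation}
The set $S=\{i:\pi_A(i)\ge1/(2n)\}$ has mass at least $1/2$, so $|S|\ge cn$ by \eqref{eq:ui}. If $|S|<(1-\beta)n$, Lemma~\ref{le:cut} provides $\varepsilon n$ edges that enter $S$, with $\varepsilon$ depending only on $\beta,\delta,\Lambda$. At least half of them have both end degrees at most $D_1=2\Lambda/\varepsilon$. For such an edge from $j$ to $i$, stationarity gives $\pi_A(j)\ge\pi_A(i)/(1+D_1)$. Dividing the threshold that defines $S$ by $1+D_1$ thus adds at least $\varepsilon n/(2D_1)$ nodes. A bounded number of repetitions proves \eqref{eq:lower}.

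\smallskip
\noindent{\bf Step 6: Mix the bounded vectors and conclude}

Write $\operatorname{dist}(\vx)=\min_{a\in\R}\|\vx-a\one\|_\omega$. Fix $\beta\in(0,1/4)$, and take $\varepsilon$ from Lemma~\ref{le:cut}. Call an edge \emph{ordinary} if its head $i$ satisfies $d_i\le D_2$ and $\pi_A(i)\ge c_2/n$. By \eqref{eq:basic} and \eqref{eq:lower}, we can choose $D_2$ and $c_2$, independently of $n$, so that all but $\varepsilon n/2$ edges are ordinary.

Let $\|\vz\|_\infty\le1$ and $\vz_t=A^t\vz$. Stationarity gives
\begin{align*}
\sum_i\pi_A(i)\big(z_t(i)^2-z_{t+1}(i)^2\big)
&=\frac12\sum_i\pi_A(i)\sum_{j,j'}A_{ij}A_{ij'}\big(z_t(j)-z_t(j')\big)^2\\
&\ge\frac{c_2}{n(1+D_2)^2}\sum_{\text{ordinary }j\to i}\big(z_t(i)-z_t(j)\big)^2 .
\end{align*}
The left side sums over $t$ to at most one. By the Cauchy--Schwarz inequality, there is $t_\beta$, independent of $n$ and $\vz$, such that for some $t\le t_\beta$,
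\begin{equation}\label{eq:var}
\sum_{\text{ordinary }j\to i}|z_t(i)-z_t(j)|<\beta\varepsilon n/2 .
\end{equation}
Let $a$ be a median of $\vz_t$. Suppose that more than $\beta n$ entries exceed $a+\beta$. Then, for each $u\in(a,a+\beta)$, at least $\varepsilon n/2$ ordinary edges leave $\{i:z_t(i)>u\}$. Integrating over $u$ contradicts \eqref{eq:var}. The same argument applies below $a-\beta$. Thus $|z_t(i)-a|\le\beta$ outside a set of at most $2\beta n$ nodes. By \eqref{eq:ui} and the boundedness of the powers of $A$,
\[
\operatorname{dist}(A^{t_\beta}\vz)\le C\beta^{\theta/(2+2\theta)},
\]
where $C$ does not depend on $\beta$. Apply \eqref{eq:split} to $\vx$ minus its nearest constant vector. We obtain
\[
\operatorname{dist}(A^{t_\beta+jt_0}\vx)\le C\big(2^{-j}+\beta^{\theta/(2+2\theta)}\big)\operatorname{dist}(\vx).
\]
Fix $j$ and $\beta$ so that this factor is at most $1/2$. Iteration gives $\operatorname{dist}(A^t\vx)\le C\sigma^t\|\vx\|_\omega$, with $\sigma<1$ depending only on $\delta$ and $\Lambda$. The operator $I-\one\pi_A^\T$ has norm at most $C$ and annihilates constants. Hence $\op{A^t-\one\pi_A^\T}\le C\sigma^t$.

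In the reversed network, with the same marked edges, $\Gamma$ becomes $\Gamma^\T$ and $\omega$ becomes $1/\omega$. Steps 4--6 therefore give $\|(B^\T)^t-\one\pi_B^\T\|_{[1/\omega]}\le C\sigma^t$. By duality, this is the bound on $B$ in \eqref{eq:mix}. They also give \eqref{eq:lower} for $\pi_B$. Taking $\beta=1/3$ for both vectors shows that $n\pi_A^\T\pi_B\ge c$. The upper bound $n\pi_A^\T\pi_B\le C$ follows from \eqref{eq:conseq}, which uses only \eqref{eq:om} and \eqref{eq:mix}. Strong connectivity is part of Lemma~\ref{le:cut}. \hfill$\blacksquare$

\end{document}
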